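# Fisher consistency by recalibration: CDE-Iterate and Minkowski's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** CDE-Iterate estimates class prevalences by alternately counting the predictions of a classifier and resetting the classifier's costs to the counts. It is known not to be Fisher consistent under prior probability shift when it is run on exact likelihoods. We ask on which scores it should be run instead. For any number of classes, we characterise the scores for which the true prevalences are always a fixed point. Up to a constant factor, exactly one of them is the reciprocal of a proper loss. This loss solves a Minkowski problem and needs no randomisation if the vector of posterior probabilities has a density. With it, CDE-Iterate converges to the true prevalences from every positive starting value, and its local rate of convergence is strictly better than that of the EM-algorithm. We also determine exactly when the unmodified CDE-Iterate is Fisher consistent under dataset shifts that raise the density ratios to a power between 0 and 1.

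## 1 Introduction

Suppose that a classifier sorts incoming documents by topic, and that we want to know this month's share of each topic. Estimating such **class prevalences** is called **quantification** (Forman, 2008). The standard assumption is **prior probability shift**: the prevalences may have changed since training, but the class-conditional feature distributions have not.

A simple procedure is to count the predicted labels, use the counts as new prior probabilities for the classifier, and repeat. This is **CDE-Iterate** (Xue and Weiss, 2009). For two classes, Tasche (2017) proved that it converges. He also showed by example that it is not **Fisher consistent**: even on the whole population and with exact Bayes classifiers, its limit can be wrong.

In Section 4.4 of the same paper, however, the test set density ratio is the square root of the training set density ratio. CDE-Iterate is then run on the wrong likelihoods, and it comes close to the right answer. At a true prevalence of 10% it returns 9.1%, whereas on the right likelihoods, in the binormal example, it returns 1.2%. This suggests the question studied here:

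*Can the scores be distorted, once and without reference to the test set, so that CDE-Iterate finds the true prevalences whatever they are?*

The answer is yes. For two classes, a suitable distortion can be read off the ROC curve. For more classes there is no such curve, and the monotonicity on which the known convergence proof rests is lost. We make four contributions, each for an arbitrary number of classes:

- We characterise the scores for which the true prevalences are always a fixed point of CDE-Iterate (Theorem 4).
- We show that essentially one of these scores comes from a proper loss (Theorem 5). It is found by treating the distribution of the likelihood vector as the surface area measure of a convex set.
- We prove that this score makes CDE-Iterate Fisher consistent, globally convergent and locally strictly faster than the EM-algorithm (Theorem 6).
- We show that if the density ratios are raised to a power between 0 and 1, the unmodified CDE-Iterate is Fisher consistent for exactly one Dirichlet model (Theorem 8). Tasche's square root example is close to that model.

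**Earlier work.** Fisher consistency is known for the inversion of a non-singular confusion matrix and for the EM-algorithm of Saerens et al. (2002); see Tasche (2017), Lipton et al. (2018) and Garg et al. (2020). The hard-assignment version of EM is inconsistent in general (Bryant and Williamson, 1978). Prior updates by hard counts have recently been evaluated empirically by Zhang et al. (2026).

Classifiers can be tuned to reproduce one given label distribution, by thresholding or by optimal transport (Shin et al., 2024; Dong et al., 2025). But an imperfect binary classifier counts correctly at only one prevalence (Tasche, 2016). We require a single score that works for all prevalences at once. We are not aware of an earlier characterisation of such scores, nor, beyond two classes, of a non-randomised construction or a convergence theorem for one. Our main external tool is the solution of Minkowski's problem in a cone by Schneider (2018, 2021).

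The paper is organised as follows:

- Section 2 describes the setting and defines count calibration.
- Section 3 states the results on prior probability shift.
- Section 4 treats two classes and the power-type dataset shift.
- Section 5 concludes.
- Appendix A provides the geometry, and Appendix B the proofs of the theorems.

**Notation.** The following symbols are used throughout.

- $(X,Y)$: features and class of an instance, with $Y\in\{1,\dots,K\}$ and $K\ge2$.
- $\mathrm P_i$, $f_i$: distribution and density of the features in class $i$. We write $f=(f_1,\dots,f_K)$ and $f_p=\sum_i p_if_i$.
- $O=(0,\infty)^K$, $\mathbb R_+^K=[0,\infty)^K$ and $\Delta=\{p\in O:\sum_i p_i=1\}$. Vectors are rows. Densities on $\Delta$ refer to $dv=dv_1\cdots dv_{K-1}$.
- $q\in\Delta$: true test set prevalences. Their current estimate is $p$.
- $\mathrm{KL}$: Kullback-Leibler divergence.

## 2 Counting with recalibrated scores

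Except in Corollary 7, we work at population level.

### 2.1 Prior probability shift

**Assumption 1.** *The densities $f_1,\dots,f_K$, taken with respect to a $\sigma$-finite measure $\mu$, are positive and linearly independent in $L^1(\mu)$.*

Under prior probability shift, the test set feature density is $f_q$. Linear independence says that $q$ is identifiable. Positivity is not needed for obtaining Fisher consistency, see the end of Appendix B.3.

We put $\eta=f/\sum_i f_i$. This is the vector of feature-conditional class probabilities under equal prevalences.

### 2.2 CDE-Iterate for general scores

It is convenient to work with the reciprocals of the scores. A **loss vector** $L=(L_1,\dots,L_K)$ is an $O$-valued measurable function of $X$ and, possibly, of a random number $U$ independent of $(X,Y)$. It is computed once for each instance. For $p\in O$ we define a classifier and its confusion matrix by

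$$g_p=\arg\min_j \frac{L_j}{p_j},\qquad C_{ij}(p)=\mathrm P_i[g_p=j].\tag{1}$$

Ties go to the smallest index. Multiplying $L$ by a positive factor, even a random one, does not change $g_p$.

**CDE-Iterate algorithm**

1. Choose $p^{(0)}\in\Delta$.
2. Classify the test set with $g_{p^{(k)}}$.
3. Let $p^{(k+1)}$ be the vector of the proportions of the predicted classes, and return to step 2.

Under prior probability shift, this reads

$$p^{(k+1)}=T_q(p^{(k)}),\qquad T_q(p)=q\,C(p).\tag{2}$$

If a count vanishes, we read $L_j/0$ as $\infty$. We call CDE-Iterate **Fisher consistent** for $L$ if $p^{(k)}\to q$ for all $q,p^{(0)}\in\Delta$.

Two choices of $L$ are familiar:

- For $L_j=1/f_j(X)$, $g_p$ is the Bayes classifier for the prior $p$. This is the unmodified CDE-Iterate, as in Appendix B of Tasche (2017).
- For $L_j=E_j/f_j(X)$ with independent standard exponential $E_j$, $g_p$ is a random draw from the posterior distribution (the Gumbel-max identity, see Yellott, 1977). Then (2) is the EM-algorithm, and the confusion matrix is

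$$M_{ij}(p)=p_j\int\frac{f_if_j}{f_p}\,d\mu.\tag{3}$$

### 2.3 Count calibration and properness

**Definition 2.** *A loss vector is **count-calibrated** if $p\,C(p)=p$ for all $p\in\Delta$.*

In words, a classifier that is given the true prevalences predicts every class with its true frequency. The EM choice achieves this by adding noise. So does pure noise: $L$ uniform on $\Delta$ and independent of $X$ gives the simplex construction of Dempster (1966). The next definition singles out loss vectors that are aligned with the likelihoods.

**Definition 3.** *A loss vector is **proper** if there is a closed convex set $A\subset\mathbb R^K_+$ such that, almost surely, $L$ minimises $\langle\eta(X),y\rangle$ over $y\in A$.*

Recall that $\ell:\Delta\to\mathbb R_+^K$ is a proper loss if $\langle u,\ell(u)\rangle\le\langle u,\ell(u')\rangle$ for all $u,u'\in\Delta$. A loss vector of the form $L=\ell(\eta(X))$ with such an $\ell$ is proper, with $A$ the closed convex hull of $\ell(\Delta)$. See Williamson and Cranko (2023) for the description of proper losses by convex sets.

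## 3 A Fisher consistent version of CDE-Iterate

### 3.1 Which scores count correctly?

The first result holds for arbitrary class-conditional distributions. A **gauge** is a function $N:O\to(0,\infty)$ that is non-decreasing in each variable and satisfies $N(ty)=tN(y)$ for $t>0$. Gauges are locally Lipschitz because $N(y)\le N(y')\max_j(y_j/y_j')$.

**Theorem 4.** *For a loss vector $L$, the following statements are equivalent.*

*(i) $L$ is count-calibrated.*

*(ii) $p\,C(p)=p$ for almost all $p\in\Delta$.*

*(iii) $p_i\,C_{ij}(p)=p_j\,C_{ji}(p)$ for all $i,j$ and all $p\in\Delta$.*

*(iv) There is a gauge $N$ such that, for each $i$, the vector $V=L/\sum_jL_j$ has under $\mathrm P_i$ the density*

$$N(v)^{-K}\,\partial_iN(v),\qquad v\in\Delta.\tag{4}$$

*These statements hold whenever, for each $q\in\Delta$, the iteration (2) converges to $q$ from at least one starting value.*

Count calibration only asks that the errors into and out of each class cancel in total. By (iii), this can happen at all prevalences only if they cancel separately for each pair of classes.

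### 3.2 Existence and uniqueness

**Theorem 5.** *Let Assumption 1 hold.*

*(i) There is a proper and count-calibrated loss vector $L^\ast$.*

*(ii) If $L$ is another one, there is a constant $c>0$ such that $(\eta(X),cL)$ and $(\eta(X),L^\ast)$ have the same distribution under each $\mathrm P_i$.*

*(iii) If $\eta(X)$ has a density on $\Delta$, then $L^\ast=\ell^\ast(\eta(X))$ almost surely for a proper loss $\ell^\ast$, and $cL=L^\ast$ almost surely in (ii).*

In case (iii), the repair of CDE-Iterate consists of replacing the score $\eta_j$ by $1/\ell_j^\ast(\eta)$. This map is deterministic and depends only on the training distribution. Randomisation cannot be avoided in all cases: by Theorem 4 (iv), $V$ must have a density, even if the features are discrete.

### 3.3 Convergence and comparison with the EM-algorithm

**Theorem 6.** *Let Assumption 1 hold, let $L$ be proper and count-calibrated, and let $p,q\in\Delta$.*

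*(i) We have $T_q(p)\in\Delta$ and*

$$\mathrm{KL}\bigl(q\,\|\,T_q(p)\bigr)\ \le\ \mathrm{KL}(q\,\|\,p)-\mathrm{KL}(f_q\,\|\,f_p).\tag{5}$$

*(ii) CDE-Iterate is Fisher consistent for $L$. The convergence is geometric for every $p^{(0)}\in\Delta$.*

*(iii) The matrix $\operatorname{diag}(p)\,\bigl(C(p)-M(p)\bigr)$ is symmetric and positive semi-definite, with null space spanned by $(1,\dots,1)$. In particular, $C(p)$ is invertible, and $C_{jj}(p)>M_{jj}(p)$ for every $j$.*

*(iv) The derivative of $T_q:\Delta\to\Delta$ at $q$ has strictly smaller spectral radius than the derivative at $q$ of the EM update $p\mapsto qM(p)$.*

For the EM update, inequality (5) is classical (Csiszár and Tusnády, 1984). The theorem shows that crisp classifiers can satisfy it too. By (iii), they also have a higher true positive rate than posterior sampling, in every class and at every prevalence.

The convergence is stable under sampling of the test set. Let $\widehat T(p)$ be the vector of the proportions predicted by $g_p$ on an independent and identically distributed test sample of size $m$. Put $\varepsilon_m=\sup_{p\in\Delta}|\widehat T(p)-T_q(p)|$. The events $\{g_p=j\}$ are intersections of $K-1$ half-spaces in the space of loss vectors, so they form a Vapnik-Chervonenkis class. Hence $\varepsilon_m=O_P(m^{-1/2})$ (van der Vaart, 1998, Chapter 19).

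**Corollary 7.** *In the setting of Theorem 6, fix $q$ and $p^{(0)}$. There are $c>0$ and $\rho<1$ such that, on the event $\{\varepsilon_m\le1/c\}$, the iterates of $\widehat T$ satisfy $|\widehat p^{(k)}-q|\le c\,(\rho^k+\varepsilon_m)$ for all $k$.*

**Proof.** Let $d(p)=\mathrm{KL}(q\|p)^{1/2}$, $r=d(p^{(0)})+1$ and $\Gamma=\{d\le r\}$. The proof of Theorem 6 (ii) gives $\rho<1$ with $d(T_q(p))\le\rho\,d(p)$ on $\Gamma$.

The function $d$ is Lipschitz on a compact convex neighbourhood of $\Gamma$ in $\Delta$. Indeed, the gradient of $d^2$ along $\Delta$ is $O(|p-q|)$ there, while $d(p)\ge|p-q|/\sqrt2$ by Pinsker's inequality. Let $c_1$ be the Lipschitz constant. For small $\varepsilon_m$ and $p\in\Gamma$, we get $d(\widehat T(p))\le\rho\,d(p)+c_1\varepsilon_m\le r$. By induction, $d(\widehat p^{(k)})\le\rho^kr+c_1\varepsilon_m/(1-\rho)$. $\Box$

## 4 Examples

### 4.1 Two classes

Let $R=f_1/f_2$ and assume that $R(X)$ has a continuous distribution. Then

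$$L_1^\ast(x)=\mathrm P_2[R(X)\ge R(x)],\qquad L_2^\ast(x)=\mathrm P_1[R(X)\le R(x)].\tag{6}$$

These are the two error rates of the likelihood ratio test with threshold $R(x)$. That test minimises $\eta_1(x)\,\mathrm P_2[g=1]+\eta_2(x)\,\mathrm P_1[g=2]$ over all classifiers $g$, so (6) is proper. The classifier $g_p$ uses a threshold at which $p_2\,\mathrm P_2[g=1]=p_1\,\mathrm P_1[g=2]$, so (6) is count-calibrated.

The ingredients of this special case are known. Equating the predicted positive rate with the prevalence is a rate-based choice of threshold (Hernández-Orallo et al., 2012). A loss built from the classifier's own score distribution underlies Hand's (2009) interpretation of the area under the ROC curve.

**Binormal model.** For $\mathrm P_1=\mathcal N(0,1)$ and $\mathrm P_2=\mathcal N(\delta,1)$ with $\delta>0$, formula (6) replaces the density ratio by $\Phi(-x)/\Phi(x-\delta)$, where $\Phi$ is the standard normal distribution function.

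At $q=(\frac12,\frac12)$, the spectral radii in Theorem 6 (iv) are $2\Phi(-\delta/2)$ for CDE-Iterate and $1-\mathrm E[\tanh^2(\delta(X-\delta/2)/2)]$ for EM, where $X$ has density $f_q$. As $\delta\to0$, their distances from 1 are asymptotically $\delta/\sqrt{2\pi}$ and $\delta^2/4$. Near the fixed point, halving the error therefore takes of order $1/\delta$ steps, compared with $1/\delta^2$ for EM.

### 4.2 Powers of the density ratio

A dataset shift can itself act as the recalibration. Let the $f_i$ be positive, and suppose that the test set has positive class-conditional densities $h_i$ with

$$\frac{h_i}{h_j}=\Bigl(\frac{f_i}{f_j}\Bigr)^{\gamma}\quad\text{for all }i,j,\tag{7}$$

where $0<\gamma<1$. The training set likelihoods are then overconfident. Put

$$s=\frac1{1-\gamma},\qquad W_j=\frac{f_j(X)^{\gamma-1}}{\sum_i f_i(X)^{\gamma-1}}.$$

**Theorem 8.** *Under (7), the unmodified CDE-Iterate, with $L_j=1/f_j(X)$, is Fisher consistent in the family $\{\sum_i q_ih_i:q\in\Delta\}$ if and only if, under each $h_i$, the vector $W$ has the Dirichlet distribution with parameter 1 in position $i$ and parameter $s$ in all other positions.*

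In Section 4.4 of Tasche (2017), we have $K=2$, $\gamma=\frac12$ and $R(x)=e^{2-2x}$. Hence $W_1=1/(1+e^{1-X})$. The condition of Theorem 8 then says that $W_1$ is uniform under $(h_1+h_2)/2$. Equivalently, $X-1$ has the standard logistic distribution. In that model, with $p$ and $q$ now denoting the prevalence of the first class,

$$T_q(p)=q+\frac{p-q}{1+2\sqrt{p(1-p)}}.\tag{8}$$

Tasche's test densities were obtained by decomposing a normal density instead of a logistic one. Table 1 shows that his iterates nonetheless follow (8) closely.

*Table 1: Population iterates started at $1/2$. The rows marked "normal" are quoted from Section 4.4 of Tasche (2017). The rows marked "logistic" are computed from (8).*

| True prevalence | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| First iterate, normal | 0.3081 | 0.4008 | 0.4934 | 0.5861 | 0.6788 |
| First iterate, logistic | 0.3000 | 0.4000 | 0.5000 | 0.6000 | 0.7000 |
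| Second iterate, normal | 0.2109 | 0.3486 | 0.4899 | 0.6320 | 0.7715 |
| Second iterate, logistic | 0.2044 | 0.3505 | 0.5000 | 0.6495 | 0.7956 |
| Limit, normal | 0.0914 | 0.2886 | 0.4859 | 0.6875 | 0.9020 |
| Limit, logistic | 0.1000 | 0.3000 | 0.5000 | 0.7000 | 0.9000 |

## 5 Conclusions

The inconsistency of CDE-Iterate can be removed without changing its iteration. Under Assumption 1, the training distribution determines one proper loss vector whose reciprocal makes the algorithm Fisher consistent and locally faster than EM.

The result has three limits:

- Like the adjustment of counts by a confusion matrix, the recalibration uses the class-conditional distributions of the scores. It does not inherit the robustness of EM to shifts that preserve only the density ratios.
- Theorem 6 (iv) compares numbers of iterations, not sampling variances.
- We have not analysed the error that arises when $\ell^\ast$ is estimated from a finite training set.

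## Appendix A: Upper sets and their projections

An **upper set** is a non-empty closed set $A\subset\mathbb R^K_+$ with $0\notin A$ and $A+\mathbb R^K_+=A$. For $p\in O$ and $z\in\mathbb R^K$, let

$$\tau_p(z)=\min\{t\in\mathbb R:z+tp\in A\},\qquad a_p(z)=z+\tau_p(z)\,p.$$

We have $|\tau_p(z)-\tau_p(z')|\le\max_j|z_j-z_j'|/p_j$ and $\partial A=\{\tau_p=0\}$. Thus $\partial A$ is a Lipschitz graph over $p^\perp$. We use the following objects:

- $\Sigma=\partial A\cap O$, with surface measure $\sigma$ and inner unit normal $n\in\mathbb R_+^K$, which is defined $\sigma$-almost everywhere.
- The measures $\nu_i=n_i\,\sigma$ and $\nu_p=\sum_ip_i\nu_i=\langle n,p\rangle\,\sigma$ on $\Sigma$.
- The sets $B_j=\{z\in\mathbb R^K_+\setminus A:z_j=0\}$, with $(K-1)$-dimensional Lebesgue measure $\lambda_j$, and their union $B$.
- The gauge $N_A(y)=\max\{t>0:y\in tA\}$. It satisfies $\Sigma=\{N_A=1\}$.

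Every gauge $N$ equals $N_A$ for an upper set $A$, namely the closure of $\{N\ge1\}$.

**Lemma 9.** *Let $A$ be an upper set and $p\in O$.*

*(a) The map $a_p$ is a bijection from $B$ to $\Sigma$ and carries $\sum_jp_j\lambda_j$ to $\nu_p$. For $y=a_p(z)$ with $z\in B$, the index $j$ minimises $y_j/p_j$ if and only if $z\in B_j$.*

*(b) The bijection $y\mapsto y/\sum_jy_j$ from $\Sigma$ to $\Delta$ carries $\nu_i$ to the measure with density $N_A^{-K}\partial_iN_A$.*

**Proof.** (a) For $z\in B$ we have $\tau_p(z)>0$, so $a_p(z)\in\Sigma$. For $y\in\Sigma$, the line $y+\mathbb Rp$ meets the boundary of $\mathbb R^K_+$ only at $z=y-\min_j(y_j/p_j)\,p$. There $\tau_p(z)=\min_j(y_j/p_j)>0$, so $z\in B$ and $a_p(z)=y$. This proves bijectivity and the last claim.

The orthogonal projection onto $p^\perp$ is injective on $B$ and on $\Sigma$, and it sends $z$ and $a_p(z)$ to the same point. Its Jacobian is $p_j/|p|$ on $B_j$ and $\langle n,p\rangle/|p|$ on $\Sigma$. The area formula gives the claim about the measures.

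(b) The map is locally bi-Lipschitz, with inverse $v\mapsto v/N_A(v)$. The cone with apex 0 over a Borel set $E\subset\Sigma$ has volume $\frac1K\int_E\langle n,y\rangle\,d\sigma$. In the coordinates $y=tv$ we have $dy=t^{K-1}dt\,dv$, so this volume is also the integral of $\frac1KN_A^{-K}$ over the image of $E$. Hence $\langle n,y\rangle\,\sigma$ is carried to $N_A^{-K}dv$. Finally, Euler's identity gives $n(y)/\langle n(y),y\rangle=\nabla N_A(y)=\nabla N_A(v)$ almost everywhere. $\Box$

We call a loss vector **adapted to** $A$ if its distribution under $\mathrm P_i$ is $\nu_i$ for each $i$. In that case, comparing total masses in Lemma 9 (a) gives $\sum_jp_j\lambda_j(B_j)=\sum_jp_j$ for all $p\in O$. Ties correspond to the null sets $B_i\cap B_j$. Therefore

$$\lambda_j(B_j)=1\quad\text{and}\quad\bigl(p\,C(p)\bigr)_j=\nu_p\bigl(a_p(B_j)\bigr)=p_j.\tag{9}$$

So *adapted loss vectors are count-calibrated*. By Lemma 9 (b), statement (iv) of Theorem 4 holds with $N=N_A$ if and only if $L/N_A(L)$ is adapted to $A$.

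## Appendix B: Proofs of the theorems

### B.1 Proof of Theorem 4

By (9), statement (iv) implies (i). Clearly (i) implies (ii), and summation over $i$ shows that (iii) implies (i).

Each ratio $L_i/L_j$ has at most countably many atoms. So for almost all $p$, ties in (1) have probability zero in every class. At such points $C$ is continuous. If $q$ is such a point and $p^{(k)}\to q$, then (2) gives $qC(q)=q$. Hence the convergence hypothesis of the theorem implies (ii). It remains to derive (iii) and (iv) from (ii).

**Step 1: A potential.** For $p\in O$, let

$$F_i(p)=\mathrm E_i\Bigl[\log\max_j\frac{p_j}{L_j}-\log\max_j\frac1{L_j}\Bigr].$$

The integrand vanishes at $p=(1,\dots,1)$ and is 1-Lipschitz in $\log p$ for the maximum norm. So $F_i$ is locally Lipschitz. By dominated convergence, $\partial_jF_i(p)=C_{ij}(p)/p_j$ wherever ties have probability zero. This is the gradient formula of discrete choice theory (McFadden, 1981).

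By (ii) and homogeneity, $\sum_ip_i\,\partial_jF_i=1$ almost everywhere on $O$. As in Savage's (1971) representation of scoring rules, put $\Psi=\sum_ip_i(F_i-1)$. Then $\partial_j\Psi=F_j$. Consequently

$$\partial_jF_i=\partial_iF_j\tag{10}$$

in the sense of distributions. This is (iii) for almost all $p$.

**Step 2: From the potential to the distributions.** Define Radon measures on $O$ by

$$\pi_i(E)=\mathrm E_i\int_0^\infty\mathbf 1_E(tL)\,\frac{dt}t.$$

We have

$$\log\max_j\frac{p_j}{L_j}=\int_0^\infty\Bigl(\mathbf 1_{\{t\ge1\}}-\prod_j\mathbf 1_{\{p_j\le tL_j\}}\Bigr)\frac{dt}t.$$

Multiply by $\partial_1\cdots\partial_K\xi(p)$ for $\xi\in C_c^\infty(O)$ and integrate over $p$. Terms that do not depend on $p$ vanish, and the product integrates to $\xi(tL)$. Taking expectations, we obtain

$$\int F_i\;\partial_1\cdots\partial_K\xi\;dp=-\int\xi\,d\pi_i.$$

Thus $\pi_i=(-1)^{K-1}\partial_1\cdots\partial_KF_i$, and (10) yields $\partial_j\pi_i=\partial_i\pi_j$.

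**Step 3: The gauge.** The measure $\pi_i$ is invariant under dilations. As a distribution it is therefore homogeneous of degree $-K$, so $\sum_jy_j\partial_j\pi_i=-K\pi_i$. The measure $G=\sum_iy_i\pi_i$ is non-negative, non-zero and homogeneous of degree $1-K$. It satisfies

$$\partial_jG=\pi_j+\sum_iy_i\,\partial_i\pi_j=-(K-1)\,\pi_j\le0.\tag{11}$$

Mollify $G$ with respect to coordinatewise multiplication on $O$. The resulting smooth functions $G_\epsilon$ are non-negative, non-increasing in each variable and homogeneous of degree $1-K$. Hence

$$G_\epsilon(y)\le G_\epsilon(y')\max_j(y_j'/y_j)^{K-1}\quad\text{for all }y,y'\in O.$$

Since $G_\epsilon\to G\ne0$ as distributions, the values $G_\epsilon(1,\dots,1)$ stay bounded away from 0 and $\infty$. By the Arzelà-Ascoli theorem, $G$ is a positive continuous function with the same monotonicity and homogeneity.

So $N=G^{-1/(K-1)}$ is a gauge, and (11) reads $\pi_j=N^{-K}\partial_jN\,dy$. In the coordinates $y=tv$, the right-hand side is $N(v)^{-K}\partial_jN(v)\,dv\,dt/t$. The left-hand side is the product of the distribution of $V$ under $\mathrm P_j$ with $dt/t$. This proves (iv).

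As $V$ has densities, ties have probability zero for every $p$. So $C$ is continuous, and (iii) holds everywhere. $\Box$

### B.2 Proof of Theorem 5

Let $\Omega$ be the set of unit vectors in $O$. For a closed convex set $A\subset\mathbb R^K_+$ and a Borel set $\omega\subset\Omega$, the **surface area measure** $S_A(\omega)$ is the $(K-1)$-dimensional measure of the set of boundary points of $A$ that have an inner normal in $\omega$. We use the following result, stated here for the orthant and for inner normals.

**Theorem 10** (Schneider, 2021, Theorem 1; Schneider, 2018, Theorem 2). *For each finite Borel measure $\varphi$ on $\Omega$, there is exactly one closed convex set $A\subset\mathbb R^K_+$ such that $\mathbb R^K_+\setminus A$ has finite volume and $S_A=\varphi$.*

A point of $\partial A\setminus O$ with a normal in $\Omega$ also has a coordinate vector as a normal. Boundary points with two different normals form a null set. So for a convex upper set we have $S_A(\omega)=\sigma(n\in\omega)$.

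Write $u(X)=f(X)/|f(X)|$ and define

$$\varphi(\omega)=\int\mathbf 1_\omega\bigl(f/|f|\bigr)\,|f|\,d\mu.$$

This measure is non-zero and has total mass at most $K$. Under $\mathrm P_i$, the vector $u(X)$ has the distribution $u_i\,\varphi(du)$.

**Proof of (i).** Let $A^\ast$ be the set that Theorem 10 assigns to $\varphi$. If an open half-space $\{y:\langle x,y\rangle<c\}$ meets $\mathbb R^K_+$, the intersection has infinite volume unless $x\in O$. Hence every half-space that separates a point of $\mathbb R^K_+$ from $A^\ast$ has its normal in $O$, and so $A^\ast+\mathbb R^K_+=A^\ast$. For the same reason, all inner normals at points of $\Sigma$ lie in $O$. Also $0\notin A^\ast$, because $\varphi\neq0$. Thus $A^\ast$ is an upper set, and $n$ carries $\sigma$ to $\varphi$.

Let $\kappa(u,dy)$ be a regular conditional distribution of $y$ given $n(y)=u$ under the finite measure $\sigma$. Use $U$ to draw $L^\ast$ from $\kappa(u(X),\cdot)$. Under $\mathrm P_i$, the pair $(u(X),L^\ast)$ has the distribution $u_i\,\varphi(du)\,\kappa(u,dy)$. So $L^\ast$ has the distribution $n_i\,\sigma=\nu_i$, and $n(L^\ast)=u(X)$ almost surely. By the first property and (9), $L^\ast$ is count-calibrated. By the second property and the convexity of $A^\ast$, it is proper. $\Box$

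**Lemma 11.** *Let $L$ be proper and count-calibrated. There are a constant $c>0$ and a convex upper set to which $cL$ is adapted, with $n(cL)=u(X)$ almost surely.*

**Proof.** Take $A$ from Definition 3 and replace it by $A+\mathbb R^K_+$. This set is closed and convex, and the minimum in Definition 3 is unchanged. The minimum is positive, so $0\notin A$. Hence $A$ is an upper set. Almost surely, $L\in\Sigma$ and $\eta(X)$ is an inner normal at $L$.

Let $N$ be the gauge from Theorem 4 and $d_i=N^{-K}\partial_iN$. Let $\overline{\mathrm Q}$ be the joint distribution of $(X,U,Y)$ with equal prevalences. By Euler's identity, $\sum_iv_id_i(v)=N(v)^{1-K}>0$. So the distribution of $V$ under $\overline{\mathrm Q}$ is equivalent to Lebesgue measure on $\Delta$.

In particular, $N_A$ is almost surely differentiable at $V$, and then $\eta(X)$ is proportional to $\nabla N_A(V)$. Thus $\eta(X)$ is a function of $V$. It follows that

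$$\eta_i(X)=\overline{\mathrm Q}[Y=i\,|\,X,U]=\overline{\mathrm Q}[Y=i\,|\,V]=\frac{d_i(V)}{\sum_jd_j(V)}.\tag{12}$$

Hence $\nabla N$ and $\nabla N_A$ are proportional almost everywhere on $O$. Euler's identity fixes the factor and gives $\nabla\log N=\nabla\log N_A$. So $N_A=cN$ for a constant $c>0$, that is, $N=N_{cA}$. By Lemma 9 (b), $L/N(L)=cL$ is adapted to $cA$. The normal of $cA$ at $cL$ is $u(X)$. $\Box$

**Proof of (ii).** Let $cL$ be adapted to $A$ as in Lemma 11. Comparing the distributions of $n(cL)$ and $u(X)$ under $\mathrm P_1$ gives $u_1S_A(du)=u_1\varphi(du)$, so $S_A=\varphi$.

The projections of $\mathbb R_+^K\setminus A$ onto the coordinate hyperplanes are the sets $B_j$. By the inequality of Loomis and Whitney (1949) and by (9),

$$\operatorname{vol}(\mathbb R^K_+\setminus A)^{K-1}\le\prod_j\lambda_j(B_j)=1.$$

The uniqueness in Theorem 10 now gives $A=A^\ast$. Both $cL$ and $L^\ast$ have the distribution $\nu_i$ under $\mathrm P_i$, and each determines $\eta(X)$ through the normal $n$. $\Box$

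**Proof of (iii).** For $x\in\Delta$, let $\ell^\ast(x)$ be a minimiser of $\langle x,y\rangle$ over $y\in A^\ast$. Then $\ell^\ast$ is a proper loss. Every minimiser is a supergradient of the concave and positively homogeneous function $x\mapsto\min_{y\in A^\ast}\langle x,y\rangle$. So the minimiser is unique for almost all $x\in\Delta$. If $\eta(X)$ has a density, both $L^\ast$ and $cL$ therefore equal $\ell^\ast(\eta(X))$ almost surely. $\Box$

### B.3 Proof of Theorem 6

By Lemma 11, we may assume that $L$ is adapted to a convex upper set $A$ and that $n(L)=u(X)$. Fix $p,q\in\Delta$ and define on $\Sigma$

$$w=\frac{\langle n,q\rangle}{\langle n,p\rangle}=\frac{d\nu_q}{d\nu_p}.$$

This function lies between $\min_j(q_j/p_j)$ and $\max_j(q_j/p_j)$, and $w(L)=f_q(X)/f_p(X)$. By Lemma 9 (a),

$$T_q(p)_j=\nu_q\bigl(a_p(B_j)\bigr)=p_j\int w\circ a_p\;d\lambda_j.\tag{13}$$

Each $\lambda_j$ is a probability measure by (9). In particular, $T_q(p)\in\Delta$. The next lemma compares the two points at which the rays from $z$ in the directions $p$ and $q$ enter $A$.

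**Lemma 12.** *For almost all $z\in B$,*

$$w(a_p(z))\ \ge\ \frac{\tau_p(z)}{\tau_q(z)}\ \ge\ w(a_q(z)).\tag{14}$$

*If the outer terms agree almost everywhere, then $p=q$.*

**Proof.** By Lemma 9 (a), for almost all $z$ the normals at $a=a_p(z)$ and $b=a_q(z)$ are unique. Convexity gives $\langle n(a),b-a\rangle\ge0\ge\langle n(b),b-a\rangle$. Inserting $b-a=\tau_q(z)\,q-\tau_p(z)\,p$ yields (14).

Suppose that equality holds almost everywhere. Then the supporting hyperplane at $a$ contains $b$. So $n(a)=n(b)=n$, and $\tau_p(z)\langle n,p\rangle=\tau_q(z)\langle n,q\rangle$. For all $z'$ we have $\langle n,a_p(z')-a\rangle\ge0$. This says that $-n/\langle n,p\rangle$ is a subgradient of $\tau_p$ at $z$. Likewise, $-n/\langle n,q\rangle$ is a subgradient of $\tau_q$ at $z$.

It follows that the locally Lipschitz function $\log\tau_p-\log\tau_q$ has zero gradient along $B_j$ almost everywhere. The relative interior of $B_j$ is connected, since any two of its points can be joined through their coordinatewise minimum. So $\tau_p/\tau_q$ is constant there. By continuity, the constant is $\tau_p(0)/\tau_q(0)$ for every $j$.

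Hence $w$ is constant $\nu_q$-almost everywhere, which means $f_q=f_p$. Assumption 1 gives $q=p$. $\Box$

**Proof of (i).** We use (13), Jensen's inequality, (14) and Lemma 9 (a) for the direction $q$:

$$\begin{aligned}
\mathrm{KL}(q\|p)-\mathrm{KL}(q\|T_q(p))&=\sum_jq_j\log\int w\circ a_p\,d\lambda_j\\
&\ge\sum_jq_j\int\log (w\circ a_q)\,d\lambda_j\\
&=\int\log w\,d\nu_q\ =\ \mathrm{KL}(f_q\|f_p).\qquad\Box
\end{aligned}$$

**Proof of (ii).** Each set $\Gamma=\{p:\mathrm{KL}(q\|p)\le r\}$ is a compact subset of $\Delta$, and $T_q$ maps it into itself by (i). Pinsker's inequality and linear independence give $\mathrm{KL}(f_q\|f_p)\ge c_1|q-p|^2$ for some $c_1>0$. On $\Gamma$ we have

$$\mathrm{KL}(q\|p)\le\sum_j\frac{(q_j-p_j)^2}{p_j}\le c_2|q-p|^2$$

for some $c_2>c_1$. By (5), $\mathrm{KL}(q\|T_q(p))\le(1-c_1/c_2)\,\mathrm{KL}(q\|p)$ on $\Gamma$. $\Box$

**Proof of (iii).** Let $D=\operatorname{diag}(p)$, $H=C(p)D^{-1}$ and $J=M(p)D^{-1}$. The matrix $H$ is symmetric by Theorem 4 (iii). By (3) and Assumption 1, $J$ is symmetric and positive definite. For $q\ne p$, (13) and Lemma 12 give

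$$qHq^\top=\sum_jq_j\int w\circ a_p\,d\lambda_j>\sum_jq_j\int w\circ a_q\,d\lambda_j=\int\frac{f_q^2}{f_p}\,d\mu=qJq^\top.$$

The rows of $C(p)$ and $M(p)$ sum to one, so $(H-J)p^\top=0$. If $x\in\mathbb R^K$ is not a multiple of $p$, then for large $t$ the vector $x+tp$ is a positive multiple of some $q\in\Delta\setminus\{p\}$. Hence

$$x(H-J)x^\top=(x+tp)(H-J)(x+tp)^\top>0.$$

The claims follow because $D\,(C(p)-M(p))=D(H-J)D$. $\Box$

**Proof of (iv).** Count calibration gives

$$T_q(p)-q=(p-q)\bigl(\mathrm{Id}-C(p)\bigr).$$

Since $C$ is continuous, the derivative at $q$ is $x\mapsto x(\mathrm{Id}-C(q))$ on $\{x:\sum_jx_j=0\}$. The same holds for EM with $M$ in place of $C$.

Take $p=q$ in the definitions of $D$, $H$ and $J$. After the change of variables $x\mapsto xD^{-1/2}$, the two derivatives are the symmetric matrices $\mathrm{Id}-D^{1/2}HD^{1/2}$ and $\mathrm{Id}-D^{1/2}JD^{1/2}$, restricted to the orthogonal complement of $(\sqrt{q_1},\dots,\sqrt{q_K})$. The first is positive semi-definite because the stochastic matrix $C(q)$ has no eigenvalue above 1. By (iii), the second minus the first is positive definite on this subspace. So the second has the strictly larger spectral radius. $\Box$

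**Densities with zeros.** The existence of a count-calibrated loss vector satisfying Theorem 6 (i) and (ii) needs only linear independence, if infinite losses are allowed.

Split the feature space into the sets $\mathcal X_I$ on which $\{i:f_i>0\}=I$. On each non-null $\mathcal X_I$ with $|I|\ge2$, carry out the construction of Section B.2 in $\mathbb R^I$. Put $L_j=\infty$ for $j\notin I$. As in (9), the resulting measure $\lambda_j^I$ has mass $\mathrm P_j[\mathcal X_I]$. On $\mathcal X_{\{j\}}$, class $j$ is always predicted. There we let $\lambda_j^{\{j\}}$ be an atom of mass $\mathrm P_j[\mathcal X_{\{j\}}]$, on which both outer terms of (14) equal $q_j/p_j$.

The disjoint sum of the $\lambda_j^I$ over $I\ni j$ is a probability measure. With this measure as $\lambda_j$, equations (9) and (13) and the proofs of (i) and (ii) are unchanged.

### B.4 Proof of Theorem 8

We apply the preceding results with $h=(h_1,\dots,h_K)$ in place of $f$. For $b>0$, let

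$$A_b=\Bigl\{y\in\mathbb R^K_+:\sum_jy_j^{1/s}\ge b\Bigr\},\qquad L^b=\bigl((bW_1)^s,\dots,(bW_K)^s\bigr).$$

The set $A_b$ is a convex upper set. The vector $L^b$ is the multiple of $L=(1/f_j(X))_j$ that lies on its boundary.

Deleting coordinate $i$ carries the measure $\nu_i$ of $A_b$ to Lebesgue measure on $B_i$. After the substitution $y_j=(bx_j)^s$ with $x\in\Delta$, this measure has a density proportional to $\prod_{j\ne i}x_j^{s-1}$. Its total mass does not depend on $i$ and equals 1 for exactly one $b$. So the Dirichlet condition holds if and only if $L^b$ is adapted to $A_b$ for some $b$.

**Necessity.** If CDE-Iterate is Fisher consistent, Theorem 4 provides a gauge $N$ such that $V$ has the densities (4). By (7), $h(X)$ is proportional to $(V_j^{-\gamma})_j$, which is a function of $V$. As in (12), $\nabla N(y)$ is then proportional to $(y_j^{-\gamma})_j$ almost everywhere. Euler's identity gives

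$$\partial_j\log N(y)=\frac{y_j^{-\gamma}}{\sum_iy_i^{1-\gamma}}.$$

Hence $N(y)=b^{-s}\bigl(\sum_jy_j^{1/s}\bigr)^s=N_{A_b}(y)$ for some $b>0$. By Lemma 9 (b), $L^b=L/N(L)$ is adapted to $A_b$.

**Sufficiency.** If $L^b$ is adapted to $A_b$, it is count-calibrated by (9). The normal of $A_b$ at $L^b$ is proportional to $((L^b_j)^{-\gamma})_j$, and hence to $h(X)$. So $L^b$ is proper for the test set densities.

The $K$ Dirichlet densities are proportional to $x_i^{1-s}\prod_jx_j^{s-1}$. They are linearly independent because $s>1$, and so are the $h_i$. Theorem 6 (ii) therefore applies to $L^b$, which defines the same classifiers as $L$. $\Box$
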